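# Hybrid Learning with Approximations of Arbitrary Resolution: Almost Sure Convergence and the Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid learning algorithms for two-stage stochastic programs repeatedly minimize a simple approximation plus a linear correction. Zhou, Cai and Zhuo state an almost sure convergence theorem, without a rate, for an algorithm that combines such solves with projections. We determine what any combination of coarse solves, fine solves and projections can achieve in the worst case. We assume a convex objective on a compact convex set, unbiased sample subgradients of bounded variance, and a mean subgradient that is Hölder continuous of order $\nu\in[0,1]$. The order $\nu=0$ covers bounded subgradients.

The approximation in solve $j$ has a resolution $q_j\in\{1,2,\dots,\infty\}$, which measures its closeness to a Euclidean quadratic. Let $K_N$ be the largest integer $K$ with $\sum_{j\le N}\min\{q_j,K\}\ge K^2$. An averaged hybrid algorithm with $N$ solves and $n$ samples has expected error of order at most
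$$\min\{n,K_N\}^{-(1+3\nu)/2}+n^{-1/2}.$$
For every sequence of resolutions, we prove a matching lower bound on a sufficiently large network. It applies to all randomized methods that evaluate the recourse only in the convex hull of their starting point and computed solutions. With a second parameter rule, the algorithm converges almost surely to the optimal solution nearest its starting point. This needs neither projections nor curvature of the approximation.

**Keywords:** stochastic programming, piecewise linear approximation, hybrid learning, network, oracle complexity

## 1. Introduction

A carrier must reposition empty containers before it knows the demand. The expected future cost of a plan is hard to compute, but one demand sample gives a subgradient of the corresponding sample cost. Hybrid learning uses such subgradients to tilt a simple approximation of the future cost. If the approximation is separable, convex and piecewise linear, each planning step remains a linear network flow problem.

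### 1.1 Motivation

A fixed piecewise linear approximation on a polytope produces only finitely many basic solutions, however it is tilted. These need not include an optimal plan. One can respond by inserting projections, by refining the grid, or by averaging solutions.

The algorithm ProSHLA of Zhou, Cai and Zhuo [1] inserts projections. Its convergence statement, Theorem 1 of [1], assumes bounded subgradients and a curvature condition at a scale $\delta$. The experiments in [1] suggest that finer grids give faster convergence, but the theorem does not quantify this. It also does not say how much a projection contributes. We answer both questions with one formula.

### 1.2 Literature review

We consider the problem
$$F^*=\min_{x\in X}F(x),\qquad F(x)=c_0^Tx+E_\omega[Q(x,\omega)].\tag{1}$$
Here $X\subset\mathbb R^d$, and $Q(\cdot,\omega)$ is the convex value function of a second-stage problem, for example
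$$Q(x,\omega)=\min\{c_1^Ty:\ W(\omega)y=h(\omega)-T(\omega)x,\ y\ge0\}.\tag{2}$$
The optimal set is $X^*$, and all norms are Euclidean. A *solve* minimizes $\widehat Q(x)+\lambda^Tx$ over $X$, for an approximation $\widehat Q$ and a vector $\lambda$. An *evaluation* solves the second stage at one point for one new sample. The relevant earlier work falls into four groups.

The first group learns approximations of the recourse. SHAPE, due to Cheung and Powell [3], applies linear corrections to a strongly convex function. ProSHLA [1, 2] uses a piecewise linear function together with projections. Powell, Ruszczyński and Topaloglu [4] learn separable functions and prove convergence for separable objectives with integer breakpoints.

The second group uses an exact projection or proximal step in every iteration. It includes dual averaging [6] and its accelerated form [7]. Rodomanov, Kavis, Wu, Antonakopoulos and Cevher [8] obtain the error $O(k^{-(1+3\nu)/2}+k^{-1/2})$ after $k$ iterations, without knowing the smoothness or the variance.

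The third group uses only linear minimization over $X$. Conditional gradient sliding is due to Lan and Zhou [9]. With exact gradients, its extension by Ouyang and Squires [10] reaches error $\epsilon$ with $O(\epsilon^{-4/(1+3\nu)})$ linear minimizations. For $\nu=0$, Thekumparampil, Jain, Netrapalli and Oh [11] need only $O(\epsilon^{-2})$, but they evaluate the objective at infeasible points.

The fourth group concerns lower bounds. Bounds on the number of evaluations go back to Nemirovski and Yudin [5]; see also Guzmán and Nemirovski [17]. Lan [12] bounds the number of linear minimizations, and Zhao [13] studies that question for objectives that are Hölder smooth on the whole space. Recent papers [14–16] prove sharp regret bounds for online learning with a linear oracle, where the losses change over time and the feasible set is accessed through the oracle. In our lower bound the objective is fixed and the feasible set is known.

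The second and third groups describe two extreme kinds of solve. Piecewise linear approximations lie between them, and a hybrid algorithm mixes several kinds in one run.

### 1.3 Contributions of the algorithm

Fix $R>0$ with $R\ge\operatorname{diam}X$, and write $\operatorname{osc}f=\max_Xf-\min_Xf$. A continuous approximation $\widehat Q_j$ has **resolution** $q_j\in\{1,2,\dots,\infty\}$ if, for some $b_j>0$ and $o_j\in\mathbb R^d$,
$$\operatorname{osc}\Big(\widehat Q_j(x)/b_j-\tfrac12\|x-o_j\|^2\Big)\le\frac{R^2}{4q_j}.\tag{3}$$
Three cases explain the definition.

- A projection is a solve of resolution $\infty$.
- The separable interpolant of $\frac12\|x-o_j\|^2$ on a grid of width $\Delta$ has error between $0$ and $d\Delta^2/8$. It has resolution $q$ for every positive integer $q\le2R^2/(d\Delta^2)$.
- If $R\ge2\operatorname{diam}X$, every continuous function has resolution $1$. Take $o_j\in X$ and $b_j\ge8\operatorname{osc}(\widehat Q_j)/R^2$.

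Define
$$K_N=\max\Big\{K\in\mathbb N:\ \sum_{j=1}^N\min\{q_j,K\}\ge K^2\Big\},\qquad p=\frac{1+3\nu}{2}.\tag{4}$$
Under assumptions (A.1)–(A.4) below, with Hölder constant $H$ and variance $\sigma^2$, our results are as follows.

1. We give a modified hybrid algorithm that converges almost surely to a specified optimal solution. The approximation may be any fixed continuous function. Compared with Theorem 1 of [1], the projections and the curvature condition are removed, and the noise needs only bounded variance.

2. With another parameter rule, $N$ solves and $n\ge2$ evaluations give expected error at most an absolute constant times
$$\frac{HR^{1+\nu}}{\min\{n,K_N\}^{p}}+\frac{\sigma R}{\sqrt n}.\tag{5}$$
The choices $q_j\equiv\infty$ and $q_j\equiv1$ recover the orders in [8] and [10]. To our knowledge, the formula for intermediate and mixed resolutions is new.

3. For every sequence of resolutions, (5) is the optimal dimension-free worst-case order among methods that evaluate only in the convex hull of their starting point and solutions. ProSHLA belongs to this class. The lower bound uses a known network and separable interpolants.

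4. For a fixed convex approximation, we obtain the corresponding rate with (3) replaced by a one-sided curvature condition of the type used in [1]. Its scale $\delta$ need not be known.

Table 1 lists three consequences of (4).

| Solves used | Order of $K_N$ |
|---|---|
| $N$ solves of resolution $q$ | $\min\{N,\sqrt{qN}\}$ |
| $P$ projections and $N'$ solves of resolution $q$ | $P+\min\{N',\sqrt{qN'}\}$ |
| $q_j=\lceil j^a\rceil$, with $0\le a\le1$ | $N^{(1+a)/2}$ |

**Table 1.** *The index $K_N$ for three schedules.*

The second row shows that, in the worst case, mixing projections with solves on a fixed grid gains only a constant factor over the better of the two alone.

Section 2 describes and analyzes the algorithm. Section 3 proves the lower bound on networks. Section 4 treats the one-sided curvature condition, and Section 5 concludes.

## 2. Description and convergence analysis of ASHLA for general two-stage stochastic programs

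We call the method the *averaged stochastic hybrid learning algorithm* (ASHLA).

### 2.1 Description of ASHLA

The index $t$ counts passes and $j$ counts solves. We use the following notation:

- $a_t=t(t+1)$, $A_t=\sum_{i\le t}a_i=t(t+1)(t+2)/3$, and $\tau_t=a_t/A_t=3/(t+2)$;
- $g(x,\omega)$ is $c_0$ plus a subgradient of $Q(\cdot,\omega)$ at $x$;
- $m\ge1$ is a batch size;
- $\psi(x)=\frac12\|x-x^0\|^2$;
- $\beta_t$ is a weight, with $\beta_0=0$, and $\eta_t$ is a tolerance.

> **Step 1.** Choose $x^0=z^0\in X$. Set $t=j=1$.
>
> **Step 2.** Set $y^t=(1-\tau_t)x^{t-1}+\tau_tz^{t-1}$. Let $g^t$ be the mean of $g(y^t,\omega)$ over $m$ new samples. Define
> $$\phi_t(x)=\psi(x)+\beta_t^{-1}\sum_{i\le t}a_i(g^i)^Tx.$$
>
> **Step 3.** Set $w=z^{t-1}$ and $S=0$. Repeat the following while $S<2R^2/\eta_t$. Put $\gamma=1$ if $S\le2q_j$, and $\gamma=2q_j/S$ otherwise. Find
> $$v\in\arg\min_{x\in X}\Big\{\widehat Q_j(x)+b_j\big(o_j-w+\gamma^{-1}\nabla\phi_t(w)\big)^Tx\Big\}.$$
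> Replace $(w,S,j)$ by $(w+\gamma(v-w),\,S+q_j,\,j+1)$. When the loop ends, set $z^t=w$.
>
> **Step 4.** Set $x^t=(1-\tau_t)x^{t-1}+\tau_tz^t$. Let $\tilde g^t$ be the mean of $g(x^t,\omega)$ over $m$ new samples. Put
> $$r_t=\|z^t-z^{t-1}\|,\qquad\chi_t=a_t(\tilde g^t-g^t)^T(z^t-z^{t-1}).$$
> Increase $t$ by one and return to Step 2.

**Figure 1.** *The procedure of ASHLA.*

We consider two parameter rules.

**Rule I.** Let $\eta_t=2R^2/t$. Choose any $\beta_1>0$, and set
$$\beta_{t+1}=\beta_t+\frac{[\chi_t-\beta_tr_t^2/8]_+}{R^2+r_t^2/8}.$$
This choice satisfies
$$R^2(\beta_{t+1}-\beta_t)=[\chi_t-\beta_{t+1}r_t^2/8]_+.\tag{6}$$

**Rule II.** Let $\eta_t=2R^2/(t\log(t+7))$ and $\beta_t=\sum_{i\le t}a_i\rho_i$, where $\rho_i=\log(i+7)/\sqrt{i+7}$. The sequence $\rho_i$ is decreasing.

Several components come from earlier work. The outer loop is accelerated dual averaging [6, 7], with inexact subproblems as in [9, 10]. Equation (6) is the balance equation of [8]. Step 3 minimizes over contracted copies of $X$, an idea used by Doikov and Nesterov [18]. Rule II uses the classical Tikhonov principle that a slowly vanishing regularization selects one optimal solution.

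### 2.2 Convergence analysis of ASHLA

All selections of solutions and subgradients are taken to be measurable. We assume the following.

**(A.1)** $X$ is nonempty, compact and convex, and $\operatorname{diam}X\le R$.

**(A.2)** $F$ is convex and continuous on $X$. The samples are independent and identically distributed. For all $x,y\in X$, the mean $F'(x)=Eg(x,\omega)$ satisfies
$$F(y)\ge F(x)+F'(x)^T(y-x),\qquad E\|g(x,\omega)-F'(x)\|^2\le\sigma^2.$$

**(A.3)** For some $\nu\in[0,1]$ and $H>0$, we have $\|F'(x)-F'(y)\|\le H\|x-y\|^\nu$ for distinct $x,y\in X$.

**(A.4)** Each $\widehat Q_j$ is continuous and satisfies (3) with known $b_j,o_j,q_j$.

If the recourse subgradients are bounded by $G$, as in [1], we may take $\nu=0$, $H=2G$ and $\sigma=G$. As noted after (3), assumption (A.4) can always be met with $q_j=1$. Below, $C$ denotes an absolute constant that may change from line to line.

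**Theorem 1.** *Assume (A.1)–(A.4).*

*(a) Under Rule I, the first $N\ge1$ solves complete at least $K_N/3$ passes. For every $k\ge1$,*
$$E\sup_{t\ge k}\big(F(x^t)-F^*\big)\le C\,\mathcal E(k),\qquad\mathcal E(k)=\frac{HR^{1+\nu}}{k^p}+\frac{\sigma R}{\sqrt{mk}}+\frac{\beta_1R^2}{k^2}.\tag{7}$$
*If $\beta_1\le HR^{\nu-1}$ and $n\ge2$, a suitable batch size therefore gives expected error at most $C$ times (5), using at most $N$ solves and $n$ evaluations.*

*(b) Under Rule II, $x^t$ converges almost surely to the point of $X^*$ nearest $x^0$. Moreover, $F(x^t)-F^*=o(t^{-1/2}\log t)$ almost surely.*

We use two standard facts and three lemmas.

**Martingale theorems** (see [19]). *Let $M_t$ be a square integrable martingale with $M_0=0$. Then $E\max_{t\le k}M_t^2\le4EM_k^2$. If $\beta_t\uparrow\infty$ is deterministic and $\sum_tE(M_t-M_{t-1})^2/\beta_t^2<\infty$, then $M_t/\beta_t\to0$ almost surely.*

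The first lemma shows that resolutions add within a pass. The second relates the passes to the objective. The third bounds the weights of Rule I.

**Lemma 1.** *After every solve in Step 3, $\phi_t(w)-\min_X\phi_t\le R^2/S$. The loop terminates, and its output satisfies*
$$\phi_t(x)\ge\phi_t(z^t)+\tfrac14\|x-z^t\|^2-\eta_t-\tfrac18r_t^2\qquad(x\in X).\tag{8}$$

**Proof.** Write $\phi=\phi_t$ and $q=q_j$, and let $z$ minimize $\phi$ on $X$. We have
$$\gamma^{-2}\phi(w+\gamma(x-w))=\gamma^{-2}\phi(w)+\gamma^{-1}\nabla\phi(w)^T(x-w)+\tfrac12\|x-w\|^2.$$
By (3), the objective of the solve, divided by $b_j$, differs from this expression by a function of oscillation at most $R^2/(4q)$. Compare $v$ with $z$ and use convexity of $\phi$. The new point $w^+$ satisfies
$$\phi(w^+)-\phi(z)\le(1-\gamma)\big(\phi(w)-\phi(z)\big)+\frac{\gamma^2R^2}{4q}.$$
If $S\le2q$, the right side is $R^2/(4q)\le R^2/(S+q)$. This case includes the first solve and every solve with $q=\infty$. If $S>2q$, induction bounds the right side by
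$$\Big(1-\frac{2q}S\Big)\frac{R^2}S+\frac{qR^2}{S^2}=\frac{R^2(S-q)}{S^2}\le\frac{R^2}{S+q}.$$

The loop terminates because $q_j\ge1$. At termination, strong convexity gives
$$\tfrac12\|z^t-z\|^2\le\phi(z^t)-\phi(z)\le\eta_t/2.$$
Also,
$$\phi(x)\ge\phi(z)+\tfrac12\|x-z\|^2\ge\phi(z)+\tfrac14\|x-z^t\|^2-\tfrac12\|z^t-z\|^2.$$
These inequalities prove (8), even without its last term. That term is needed in Section 4. □

Put $\xi_t=g^t-F'(y^t)$ and $\tilde\xi_t=\tilde g^t-F'(x^t)$. For a fixed $x^*\in X^*$, define
$$M_k=\sum_{t\le k}a_t\big[\xi_t^T(x^*-z^{t-1})-\tilde\xi_t^T(z^t-z^{t-1})\big].$$
Each batch is drawn after the vector multiplying its error has been determined. Hence $M_k$ is a martingale, and
$$E(M_t-M_{t-1})^2\le4a_t^2R^2\sigma^2/m.\tag{9}$$

**Lemma 2.** *If (8) holds in every pass, then*
$$\begin{aligned}A_k\big(F(x^k)-F^*\big)+\frac{\beta_k}4\|z^k-x^*\|^2\le{}&\beta_k\psi(x^*)-\sum_{t\le k}(\beta_t-\beta_{t-1})\psi(z^t)+M_k\\&+\sum_{t\le k}\Big[\chi_t-\frac{2\beta_{t-1}-\beta_t}{8}r_t^2+\beta_t\eta_t\Big].\end{aligned}\tag{10}$$

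**Proof.** Let $l_t(x)=F(y^t)+(g^t)^T(x-y^t)$. By (A.2),
$$F(x^t)\le F(y^t)+F'(x^t)^T(x^t-y^t),\qquad F(y^t)\le F(x^{t-1})+F'(y^t)^T(y^t-x^{t-1}).$$
Multiply these by $A_t$ and $A_{t-1}$, respectively, and add. Since $A_t(x^t-y^t)=a_t(z^t-z^{t-1})$ and $A_{t-1}(y^t-x^{t-1})=a_t(z^{t-1}-y^t)$, we obtain
$$\begin{aligned}A_tF(x^t)-A_{t-1}F(x^{t-1})\le{}&a_tl_t(z^t)+\chi_t\\&-a_t\xi_t^T(z^{t-1}-y^t)-a_t\tilde\xi_t^T(z^t-z^{t-1}).\end{aligned}\tag{11}$$

Set $\Psi_t=\beta_t\psi+\sum_{i\le t}a_il_i$ and $\varepsilon_t=\beta_t(\eta_t+r_t^2/8)$, with $\Psi_0=0$ and $\varepsilon_0=0$. For $t\ge1$, the functions $\Psi_t$ and $\beta_t\phi_t$ differ by a constant. Thus (8) gives, for all $t\ge0$ and $x\in X$,
$$\Psi_t(x)\ge\Psi_t(z^t)+\tfrac{\beta_t}4\|x-z^t\|^2-\varepsilon_t.$$
With index $t-1$ and $x=z^t$, this yields
$$a_tl_t(z^t)\le\Psi_t(z^t)-\Psi_{t-1}(z^{t-1})-(\beta_t-\beta_{t-1})\psi(z^t)-\tfrac{\beta_{t-1}}4r_t^2+\varepsilon_{t-1}.\tag{12}$$
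With index $k$ and $x=x^*$, together with $l_t(x^*)\le F^*+\xi_t^T(x^*-y^t)$, it yields
$$\Psi_k(z^k)\le\beta_k\psi(x^*)+A_kF^*+\sum_{t\le k}a_t\xi_t^T(x^*-y^t)-\tfrac{\beta_k}4\|z^k-x^*\|^2+\varepsilon_k.$$
Insert (12) in (11), sum over $t$, and apply the last inequality. □

**Lemma 3.** *Let $V_k=(\sum_{t\le k}a_t^2\|\tilde\xi_t-\xi_t\|^2)^{1/2}$. Under Rule I,*
$$\beta_{k+1}\le\beta_1+54HR^{\nu-1}k^{3-p}+3V_k/R.$$

**Proof.** By (A.3),
$$\chi_t\le a_tH\tau_t^\nu r_t^{1+\nu}+a_t\|\tilde\xi_t-\xi_t\|r_t.$$
For $t\le k$, we have $a_t\tau_t^\nu\le6k^{2-\nu}$. With $\bar r=R/\sqrt k$, we also have $r_t^{1+\nu}\le\bar r^{\nu-1}(\bar r^2+r_t^2)$. Put $\Lambda=6HR^{\nu-1}k^{3-p}$. For every $s>0$,
$$\chi_t\le(\Lambda+s)r_t^2+\frac{\Lambda R^2}k+\frac{a_t^2\|\tilde\xi_t-\xi_t\|^2}{4s}.$$
Whenever $\beta_{t+1}>8(\Lambda+s)$, equation (6) therefore gives
$$\beta_{t+1}-\beta_t\le\frac\Lambda k+\frac{a_t^2\|\tilde\xi_t-\xi_t\|^2}{4sR^2}.$$
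The weights are nondecreasing. Summing from the first such $t$, if there is one, gives
$$\beta_{k+1}\le\beta_1+9\Lambda+8s+\frac{V_k^2}{4sR^2}.$$
This holds on every sample path for all $s>0$. Take the infimum over $s$. □

**Proof of Theorem 1.** We treat the two rules separately.

*Scenario 1: Rule I.* By (6) and $r_t\le R$,
$$\chi_t-\frac{2\beta_{t-1}-\beta_t}8r_t^2\le\frac98R^2(\beta_{t+1}-\beta_t)+\frac14R^2(\beta_t-\beta_{t-1}).$$
Since $0\le\psi\le R^2$, Lemma 2 implies
$$A_k\big(F(x^k)-F^*\big)\le3R^2\beta_{k+1}+2R^2\sum_{t\le k}\frac{\beta_t}t+M_k.$$
We have $EV_k\le4\sigma k^{5/2}/\sqrt m$ and $3-p\ge1$. Lemma 3, (9) and the maximal inequality now give
$$E\max_{t\le k}A_t\big(F(x^t)-F^*\big)\le Ck^3\mathcal E(k).$$
Since $A_t\ge t^3/3$, the expected maximum error over $2^ik\le t\le2^{i+1}k$ is at most $C\mathcal E(2^ik)\le C2^{-i/2}\mathcal E(k)$. Summing over $i\ge0$ proves (7).

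Pass $t$ ends as soon as its resolutions sum to at least $t$. Let $T$ be the number of passes completed by the first $N$ solves. It is deterministic, and $T\ge1$. Suppose that $T<K:=K_N$. Each completed pass contributes at most $2K$ to $\sum_{j\le N}\min\{q_j,K\}$, and the unfinished pass contributes at most $K$. Hence $K^2\le2KT+K\le3KT$. In all cases, $T\ge K_N/3$.

Given $n\ge2$, run $k=\min\{T,\lfloor n/2\rfloor\}$ passes with $m=\lfloor n/(2k)\rfloor$. Then $2mk\le n$, $mk\ge n/4$ and $k\ge\min\{n,K_N\}/3$. Since $p\le2$, the last claim of (a) follows from (7).

*Scenario 2: Rule II.* Let $x^*$ be the unique minimizer of $\psi$ on $X^*$. Here $\beta_t$ has order $t^{5/2}\log(t+7)$, and $\beta_t/\beta_{t-1}\to1$. Therefore
$$\sum_ta_t^2/\beta_t^2<\infty,\qquad\sum_{t\le k}\beta_t\eta_t=O(k^{5/2})=o(\beta_k).$$
By (9), $M_k=o(\beta_k)$ almost surely.

For large $t$, we have $2\beta_{t-1}-\beta_t\ge\beta_t/2$, and hence
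$$\chi_t-\frac{2\beta_{t-1}-\beta_t}8r_t^2\le Y_t:=\frac{4a_t^2\|\tilde g^t-g^t\|^2}{\beta_t}.$$
By (A.2) and (A.3), $E\|\tilde g^t-g^t\|^2$ is bounded. Thus $\sum_tY_t/\beta_t<\infty$ almost surely, and Kronecker's lemma gives $\sum_{t\le k}Y_t=o(\beta_k)$.

Put $\bar z^k=\beta_k^{-1}\sum_{t\le k}a_t\rho_tz^t$. Divide (10) by $\beta_k$ and apply Jensen's inequality. Almost surely,
$$\frac{A_k}{\beta_k}\big(F(x^k)-F^*\big)+\frac14\|z^k-x^*\|^2\le\psi(x^*)-\psi(\bar z^k)+o(1).\tag{13}$$
The right side is bounded and $A_k/\beta_k\to\infty$, so $F(x^k)\to F^*$.

Since $a_tz^t=A_tx^t-A_{t-1}x^{t-1}$, summation by parts gives
$$\beta_k\bar z^k=\rho_kA_kx^k+\sum_{t<k}(\rho_t-\rho_{t+1})A_tx^t.$$
The coefficients are nonnegative and sum to $\beta_k$. Thus $\bar z^k$ is a convex combination of the $x^t$ in which the weight of each fixed index tends to zero. Convexity gives $F(\bar z^k)\to F^*$. All cluster points of $\bar z^k$ therefore lie in $X^*$, so $\liminf\psi(\bar z^k)\ge\psi(x^*)$.

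Both terms on the left of (13) must then tend to zero. The first gives the stated rate. The second gives $z^k\to x^*$, and hence $x^k=A_k^{-1}\sum_{t\le k}a_tz^t\to x^*$. □

## 3. Optimality on networks using separable piecewise linear functions

A *learning method with budget $(q_1,\dots,q_N;n)$* is defined as follows. It knows $X$ and the approximations, may randomize, and has unlimited computing power. It chooses a starting point in $X$. It then performs these operations in any adaptive order:

- at most one solve with each of $\widehat Q_1,\dots,\widehat Q_N$;
- at most $n$ evaluations, each at a convex combination of the starting point and the solutions obtained so far.

An evaluation returns $Q(x,\omega)$ and $g(x,\omega)$. This is the method's only access to the second stage. Its output $\hat x$ may be any point of $X$.

Both ASHLA and ProSHLA are of this form, with projections counted as solves of resolution $\infty$.

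**Theorem 2.** *Fix $\nu\in[0,1]$, $H,R>0$, $\sigma\ge0$ and any budget with $N,n\ge1$. There are a network flow polytope $X$ of diameter $R$ and separable convex approximations with resolutions $q_j$, piecewise linear when $q_j<\infty$, with the following property.*

*If the linear flow problems return basic solutions, then for every learning method there is a problem satisfying (A.1)–(A.4) on which*
$$EF(\hat x)-F^*\ge c\Big(\frac{HR^{1+\nu}}{\min\{n,K_N\}^p}+\frac{\sigma R}{\sqrt n}\Big).$$
*Here $c>0$ is absolute. The second stage is a linear program if $\nu=0$, and a linear or convex quadratic program if $\nu>0$.*

The proof uses a maximum of functions with decreasing offsets, followed by local smoothing, as in [5, 17]. It also uses the sparsity of basic solutions, as in [12]. Forcing many new solutions in each of several phases has an online counterpart in [16]. Here we hide a path in a known tree, so that each level can be passed either by one fine solution or by many coarse ones.

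**Proof.** Put $K=\min\{n,K_N\}+2$. Rescaling the flow unit changes $R$ and preserves resolutions, so it suffices to take $R=2\sqrt K$.

*The network.* Take a complete $B$-ary tree of depth $K$, directed away from the root, where $B$ will be large. Join each node of depth $K$ to a common sink by $B$ paths of $K$ arcs. All these paths are internally disjoint, and we call them *routes*. Let $X$ be the set of unit flows from the root to the sink.

Every $x\in X$ has $0\le x_e\le1$ and $\sum_ex_e=2K$. Thus $\|x-y\|^2\le\|x\|^2+\|y\|^2\le4K$ on $X$. Equality holds for two arc-disjoint paths, so $\operatorname{diam}X=R$.

For finite $q$, let $I_q$ be the linear interpolant of $s^2/2$ at the multiples of $1/q$. Let $I_\infty(s)=s^2/2$, and set $\widehat Q_j(x)=\sum_eI_{q_j}(x_e)$. For $s\ge0$, we have $0\le I_q(s)-s^2/2\le s/(2q)$. Hence, on $X$,
$$0\le\widehat Q_j(x)-\tfrac12\|x\|^2\le K/q_j=R^2/(4q_j),\tag{14}$$
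which is (3).

For finite $q_j$, a solve is a linear flow problem with parallel arcs of capacity $1/q_j$. Basic solutions of network flow problems with integer data are integer [20]. After scaling by $q_j$, this shows that a basic solution uses at most $q_j$ routes.

We give the method more power: in solve $j$ it may name *any* flow that uses at most $q_j$ routes. This includes the answer of any fixed solver.

*The objective.* Choose a path $u_1,\dots,u_K$ down the tree uniformly at random, with $u_i$ at depth $i$. For $x\in\mathbb R^d$, let $x(u)$ be the coordinate of the arc entering $u$. Let $x[\pi]$ be the mean of the $K$ coordinates of route $\pi$. Define
$$f_i(x)=-x(u_i)+\max_J\sum_{\pi\in J}x[\pi],$$
where $J$ ranges over sets of at most $K$ routes below $u_i$.

The slope of each affine piece has squared norm $1+|J|/K\le2$. Thus $f_i$ is convex and $\sqrt2$-Lipschitz. On $X$, the number $-f_i(x)$ is the flow through $u_i$ outside its $K$ heaviest routes. In particular,
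$$-x(u_i)\le f_i(x)\le0\qquad(x\in X).\tag{15}$$

Put $\kappa=1/(4K)$, $\mu=\kappa/16$ and $\Phi_i=\max_{l\le i}(f_l-l\kappa)$. If $\nu=0$, let $F_i=\Phi_i$. Otherwise let
$$F_i(x)=\min_{y\in\mathbb R^d}\Big\{\Phi_i(y)+\frac{\|x-y\|^2}{2\mu}\Big\}.$$
We use the standard properties of this Moreau envelope [11, Lemma 1]. It is convex, and its gradient is $1/\mu$-Lipschitz with norm at most $\sqrt2$. The minimizing $y$ lies within $\sqrt2\mu$ of $x$, and $\Phi_i-\mu\le F_i\le\Phi_i$.

Take $c_0=0$ and $Q(x,\omega)=F(x)=F_K(x)$. Evaluations return the subgradient of least norm. Since $\Phi_K$ is polyhedral, the second stage has the stated form. Assumption (A.3) holds with constant
$$(2\sqrt2)^{1-\nu}\mu^{-\nu}\le H_0:=64K^\nu.$$

Splitting the unit flow equally among the $B$ routes below $u_K$ gives $f_i=-1+K/B$ for all $i$. For $B\ge16K$, this and (15) imply
$$F^*\le-\tfrac{15}{16},\qquad F(x)\ge-x(u_K)-\tfrac14-\tfrac1{64}\quad(x\in X).\tag{16}$$

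We also need the following locality property:
$$x\in X\text{ and }f_i(x)\ge-\kappa/2\quad\Longrightarrow\quad F=F_i\text{ in a neighborhood of }x.\tag{17}$$
Indeed, for $l>i$, (15) shows that $f_i-i\kappa$ exceeds $f_l-l\kappa$ at $x$ by at least $\kappa/2$. Their difference is $2\sqrt2$-Lipschitz. Hence $\Phi_K=\Phi_i$ within distance $\kappa/(4\sqrt2)=2\sqrt2\mu$ of $x$. The envelopes then agree within distance $\sqrt2\mu$ of $x$.

*Rounds.* Condition on the method's random seed. We may assume that it obeys its budget and the convex hull restriction for every sequence of answers, by stopping it if necessary. We divide its run into rounds $0,1,\dots$ such that:

1. Round $0$ contains the choice of the starting point and no evaluation.
2. At every evaluation, the flows already obtained in the current round use at most $K$ routes in total.
3. The run ends in a round with index at most $K-1$.

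If $n\le K_N$, let round $i\ge1$ begin with the $i$th evaluation. All three properties are immediate.

If $n>K_N$, let round $0$ contain only the starting point. Close each later round with the solve that first makes the sum of its resolutions exceed $K$. Properties 1 and 2 hold. The number of closed rounds after round $0$ is at most
$$\sum_{j\le N}\frac{\min\{q_j,K\}}K\le\sum_{j\le N}\frac{\min\{q_j,K-1\}}{K-1}<K-1,$$
because $K-1>K_N$. This proves property 3.

*The path stays hidden.* Consider an auxiliary run in which evaluations in round $i$ are answered from $F_i$. Everything in its rounds $0,\dots,i$ depends only on $u_1,\dots,u_i$. Let $\mathcal G$ be the event that, for every $i$, each flow $v$ obtained in round $i$ has $v(u_{i+1})\le\kappa/2$. The starting point counts as a flow of round $0$.

Given $u_1,\dots,u_i$, the expectation of $v(u_{i+1})$ is at most $1/B$. Markov's inequality and a union bound give
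$$\Pr(\mathcal G^c)\le\frac{2K(N+1)}{B\kappa}.$$
Choose $B\ge16K$ so large that this is at most $1/16$.

On $\mathcal G$, consider an evaluation at $x$ in round $i$. Every flow from an earlier round sends at most $\kappa/2$ through $u_i$. The flows from the current round use at most $K$ routes. Since $x$ is a convex combination of all these flows, it sends at most $\kappa/2$ through $u_i$ outside those routes. Thus $f_i(x)\ge-\kappa/2$. By (17), the answer is also the correct answer for $F$. Induction over the operations shows that the true and auxiliary runs coincide on $\mathcal G$.

The auxiliary output depends only on $u_1,\dots,u_{K-1}$. The true output therefore satisfies
$$E\hat x(u_K)\le1/B+\Pr(\mathcal G^c)\le1/8.$$
By (16), its expected error is at least $1/2$. This remains true after averaging over the seed, so it holds for some fixed path.

Multiply the objective by $H/H_0$, which does not affect the argument. Since $H_0R^{1+\nu}\le256K^p$ and $K\le3\min\{n,K_N\}$, the expected error is at least
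$$\frac{HR^{1+\nu}}{4608\,\min\{n,K_N\}^p}.\tag{18}$$

*Sampling error.* For $\sigma>0$, we use the classical two-point argument on the same $X$. Let $e$ be a unit vector along a diameter. Take $Q(x,\omega)=\omega e^Tx$, where $\omega$ is normal with variance $\sigma^2$ and mean $\pm\sigma/\sqrt n$. Both problems satisfy the assumptions.

At every $x\in X$, the two errors sum to $\sigma R/\sqrt n$. The total variation distance between the two laws of $n$ samples is $\Pr(|Z|\le1)<0.7$, where $Z$ is standard normal. One of the two expected errors is therefore at least $0.15\,\sigma R/\sqrt n$. The larger of this bound and (18) is at least half their sum. □

The proof allowed arbitrary flows on at most $q_j$ routes. It therefore also covers methods that refit all slopes of a separable convex approximation on the same grid, as in [4].

## 4. Extension to a fixed approximation with one-sided curvature

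An approximation can have useful curvature without being close to a quadratic. We now replace (A.4) by the following condition. It is assumption (A.6) of [1], read for subgradients relative to $X$.

**(A.5)** $\widehat Q^0$ is convex and continuous on $X$. There are $b>0$ and $\delta\ge0$ such that
$$\|x-y\|\le\max\{\delta,\|\lambda-\lambda'\|/b\}$$
whenever $x$ and $y$ minimize $\widehat Q^0+\lambda^T(\cdot)$ and $\widehat Q^0+\lambda'^T(\cdot)$ on $X$, respectively.

The inequality holds with $\delta=0$ if $\widehat Q^0$ is $b$-strongly convex. It always holds with $\delta=\operatorname{diam}X$.

Redefine
$$\psi(x)=\big(\widehat Q^0(x)-\min_X\widehat Q^0\big)/b+\tfrac12\|x-x^0\|^2.$$
Then $\phi_t=\ell+\frac12\|\cdot\|^2$, where $\ell$ is $\widehat Q^0/b$ plus an affine function. We replace Step 3 by a generalized conditional gradient loop [21]. Its stopping test is the gap test of [9] with an added relative term.

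> **Step 3′.** Set $w_0=z^{t-1}$. For $i=0,1,\dots$, use one solve to find $v_i\in\arg\min_{x\in X}\{\ell(x)+w_i^Tx\}$. Put
> $$W_i=\ell(w_i)-\ell(v_i)+w_i^T(w_i-v_i).$$
> If $W_i\le\eta_t+\frac18\|w_i-w_0\|^2$, stop with $z^t=w_i$. Otherwise set $w_{i+1}=w_i+\gamma_i(v_i-w_i)$, where $\gamma_0=1$ and $\gamma_i=\min\{1,W_i/\|v_i-w_i\|^2\}$ for $i\ge1$.

**Figure 2.** *The inner loop for a fixed convex approximation. It does not use $\delta$.*

**Theorem 3.** *Assume (A.1)–(A.3), (A.5) and $R^2\ge2\operatorname{osc}(\widehat Q^0)/b$, and use Step 3′. Under Rule I, (7) holds, and the first $k$ passes use at most*
$$386k+16(\delta/R)^2k^2$$
*solves. Under Rule II, $x^t$ converges almost surely to the minimizer of $\psi$ on $X^*$.*

**Proof.** Fix a pass and omit its index. Optimality of $v_i$ gives
$$\phi(x)\ge\phi(w_i)-W_i+\tfrac12\|x-w_i\|^2\qquad(x\in X).\tag{19}$$
Thus the stopping test implies (8). The proofs of (7) and Scenario 2 used the inner loop only through (8). They used only that $\psi$ is continuous and strictly convex, with $0\le\psi\le R^2$. It remains to bound the length of a pass.

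Let $z$ minimize $\phi$, and put $e_i=\|w_i-z\|$ and $\Delta_i=\phi(w_i)-\phi(z)$. Strong convexity and (19) give
$$W_i\ge\Delta_i+e_i^2/2\ge e_i^2.$$
First-order optimality says that $z$ minimizes $\ell(x)+z^Tx$ on $X$. By (A.5), $\|v_i-z\|\le\max\{\delta,e_i\}$. Consequently,
$$\|v_i-w_i\|^2\le4e_i^2+2\delta^2\le4W_i+2\delta^2.$$
Whenever a step is taken, convexity of $\ell$ gives
$$\Delta_{i+1}\le\Delta_i-\gamma_iW_i+\tfrac12\gamma_i^2\|v_i-w_i\|^2.$$
Our step sizes therefore yield
$$\Delta_1\le\tfrac32e_0^2+\delta^2,\qquad\Delta_{i+1}\le\Delta_i-\frac{W_i^2}{8W_i+4\delta^2}\quad(i\ge1).\tag{20}$$

If the test fails at $i$, then $e_0\le e_i+\|w_i-w_0\|\le(1+\sqrt8)\sqrt{W_i}$. Hence
$$W_i\ge\theta:=\max\{\eta,e_0^2/15\}.$$
Set $U_i=\Delta_i+\theta$. Then $U_1\le24\theta+\delta^2$, and $U_i\le2W_i$ at each failed test. For such $i\ge1$, (20) gives
$$U_{i+1}\le U_i-\frac{U_i^2}{16(U_i+\delta^2)},\qquad\text{so}\qquad\frac1{U_{i+1}}\ge\frac1{U_i}+\frac1{16(U_1+\delta^2)}.$$
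Since $U_i\ge\theta$, at most $16(U_1+\delta^2)/\theta\le384+32\delta^2/\eta$ tests with $i\ge1$ fail. Including the first and last solves, a pass uses at most $386+32\delta^2/\eta$ solves. For Rule I, substitute $\eta_t=2R^2/t$ and sum over $t\le k$. □

This dependence on $\delta/R$ is optimal, up to constants, in the model of Section 3. To see this, take the network there with $q_j\equiv q$ and $\widehat Q^0=\widehat Q_j$. Compare each of two solutions $x,y$ with their midpoint and add the inequalities. By (14),
$$\tfrac14\|x-y\|^2\le\tfrac12\|\lambda-\lambda'\|\,\|x-y\|+2K/q.$$
Thus (A.5) holds with $b=1/4$ and $\delta^2=16K/q$. Since $0\le\widehat Q^0\le K$, the choice $R^2=8K$ is admissible in Theorem 3, and $(\delta/R)^2=2/q$. Theorem 2 and the first row of Table 1 give the matching order.

## 5. Conclusion

Under (A.1)–(A.4), hybrid learning with averaging converges almost surely to a specified optimal solution, and projections are unnecessary. Among methods that evaluate in the convex hull of their starting point and solutions, the optimal dimension-free worst-case error depends on the solves only through $K_N$, up to constant factors.

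The results have four limits.

- They concern a modified algorithm whose averaged iterates need not be integer.
- The optimal rate and convergence to a single point are proved for different parameter rules.
- The lower bound does not apply to methods that evaluate outside the convex hull.
- The hard network is exponentially large in $K$, and its second stage is not claimed to be a network problem. Whether small networks or network recourse permit a better rate is left open.
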